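# Recourse functions of convex programs beyond the difference-of-convex class

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the optimal value of a convex program whose objective and $m$ inequality constraints depend on a parameter. We assume compactness, the Slater condition, and Lipschitz gradients with respect to the parameter, but no smoothness in the decision variable. For a scalar parameter we determine these value functions exactly: they are the primitives of functions having finite $p$-variation for some finite $p$. Differences of Lipschitz convex functions are the case $p=1$. With $m$ constraints the $p$-variation is finite for every $p>2m+1$. Conversely, $O((p\log p)^3)$ linear constraints with affinely varying coefficients realize every function with exponent $p\ge2$. For vector parameters we characterize the values of convex costs with Hölder gradients under affinely varying equality constraints of full rank, with bounded solutions. Such values can be nowhere twice differentiable. With $C^\infty$ data, a single constraint can still destroy the difference-of-convex property near a point. Finally, for two-stage programs with a feasible starting point, we give a deterministic method for approximate criticality that uses the exact recourse functions. For fixed $m$ and fixed bounds on the data, its oracle complexity is polynomial in the inverse tolerances and independent of the dimensions and of the number of scenarios.

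**Keywords:** Value functions, DC programming, two-stage programming, weak convexity, $p$-variation

**Mathematics Subject Classification:** 90C31, 90C15, 90C26, 49J52

# 1 Introduction

This work studies the recourse functions of two-stage programs of the form

$$\min_{x\in X}\ f(x):=f_1(x)+\sum_{j=1}^S\pi_jQ_j(x)\quad\text{s.t.}\quad c(x):=c_1(x)-c_2(x)\le0. \tag{1.1a}$$

Here $X\subset\mathbb R^n$ is compact and convex, $f_1,c_1,c_2$ are convex, and $\pi$ is a probability vector. Each $Q_j$ is an optimal value

$$Q(x)=\min_{y\in Y}\ \{q(x,y):\ \psi_i(x,y)\le0,\ i=1,\dots,m\}, \tag{1.1b}$$

where the data are convex in $y$, smooth in $x$, and satisfy the Slater condition (see Definition 2.1).

Syrtseva, de Oliveira, Demassey and van Ackooij [19, Ex. 1.1] use this problem to motivate their bundle method for differences of convex and weakly convex (CwC) functions. Because little is known about the structure of $Q$, they replace it by a log-barrier approximation. Borges, Sagastizábal and Solodov [6] also work with an approximation. This raises two questions. Is $Q$ itself CwC, and hence locally a difference of convex (DC) functions? If not, what kind of function is it?

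The answer is known in several settings:

i) if $x$ enters only the right-hand sides, and does so affinely, then $Q$ is convex;

ii) if $x$ enters only the objective, then $-Q$ is weakly convex;

iii) for quadratic programs with fixed matrices, in which $x$ moves the linear cost and the right-hand side, $Q$ is DC [18, 16];

iv) for a wider class of bi-parameterized programs, $Q$ is the diagonal of a convex-concave function [15].

For general smooth data, the classical theory gives directional derivatives [4, § 4.3] and an integral envelope formula [17]. We are not aware of an earlier description of the functions that can occur in (1.1b).

Our main result, Theorem 5.2, gives this description for $n=1$:

> A function on a compact interval is a recourse function if and only if it is the primitive of a function of finite $p$-variation for some $p<\infty$.

The exponent is governed by the number of constraints. Any $p>2m+1$ is admissible, whatever the dimension of $y$. In the other direction, $O((p\log p)^3)$ constraints suffice for a given $p\ge 2$, and they can be taken linear in $y$ with coefficients affine in $x$.

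For arbitrary $n$, the variation bound holds along every segment (Theorem 4.1), and recourse functions are characterized by a two-point inequality (Proposition 3.1). An intrinsic description is again available for convex costs with Hölder gradients under affinely varying equality constraints of full rank, with bounded solutions. The resulting values are exactly the functions that are weakly concave with some Hölder exponent (Theorem 5.3). In particular, every function with a Hölder gradient occurs.

The costs in these representations need not be twice differentiable in $y$, as they are in [19]. We therefore treat smooth data separately. Theorem 5.4 gives an instance with $C^\infty$ data and one constraint whose recourse function is not CwC. On the positive side, the variation bound is enough to analyze a deterministic method for the exact problem (1.1), given a feasible starting point (Theorem 6.2).

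The following example shows the mechanism in its simplest form.

**Example 1.1** (A recourse function that is nowhere DC)**.** Let $X=[0,1]$, $g(t)=\sum_{k\ge0}2^{-k}\cos(2^kt)$ and $v(x)=\int_0^xg$. On an interval of length $h$, the mean of the $k$-th term differs from the mean of its two endpoint values by at most $\min\{2^{1-k},2^kh^2\}$. These numbers sum to at most $6h$. Hence, for all $s,t\in X$,

$$v(t)-v(s)\le(t-s)\,[a(s)+b(t)],\qquad a(s):=\tfrac12g(s)-6s-1,\quad b(t):=\tfrac12g(t)+6t+1, \tag{1.2}$$

where $-8\le a\le0\le b$. Define the convex function $F(z,u)=\max_{t\in X}\{v(t)-tz+b(t)(u-t)\}$. Then

$$v(x)=\min\{F(z,u)+xz:\ x\le u,\ (z,u)\in[-8,0]\times[0,2]\}.$$

Indeed, the choice $t=x$ shows that every feasible point costs at least $v(x)$. By (1.2), the point $(a(x),x)$ costs at most $v(x)$. The function $g$ has no finite derivative at any point [9], so $v$ is not DC on any interval. □

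A related trace problem, for separately convex functions, is studied in [14]. To go from this example to arbitrary exponents, we replace the sum $a(s)+b(t)$ by an inner product $\langle a(s),b(t)\rangle$. This amounts to letting the constraint matrix depend on $x$. The main difficulty is to keep the vectors in a space of finite dimension.

The paper is structured as follows. Section 2 fixes the assumptions, and Section 3 reduces the representation problem to an inequality. Section 4 proves the variation bound. Section 5 establishes the converse results and treats smooth data. Section 6 presents the method.

**Notation** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, also for matrices, and $[a]_+=\max\{a,0\}$. The projection onto $X$ and the normal cone of $X$ are $P_X$ and $N_X$. The coordinate vectors are $e_1,\dots,e_n$. A box is a product of compact intervals. The conjugate of $\Phi$ is $\Phi^*$.

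# 2 Definitions and prerequisites

Throughout, $X\subset\mathbb R^n$ is nonempty, compact and convex.

**Definition 2.1.** A function $Q:X\to\mathbb R$ is a *recourse function with $m$ constraints* if it has a representation (1.1b) in which, with $\psi_0:=q$:

- $Y\subset\mathbb R^{n_2}$ is nonempty, compact and convex, and $\psi_0,\dots,\psi_m$ are continuous on $\mathbb R^n\times Y$ and convex in $y$;
- each $\psi_i$ is differentiable in $x$, and for some $L\ge1$ the maps $\nabla_x\psi_i(\cdot,y)$, $y\in Y$, are bounded by $L$ and $L$-Lipschitz on $X$;
- for every $x\in X$, some $y\in Y$ satisfies $\psi_i(x,y)<0$ for $i=1,\dots,m$. □

Let $\mathcal L(x,y,\lambda)=q(x,y)+\sum_{i=1}^m\lambda_i\psi_i(x,y)$. By convex duality, each $x\in X$ has a solution $y(x)$ and a multiplier $\lambda(x)\ge0$ with $Q(x)=\min_{y\in Y}\mathcal L(x,y,\lambda(x))$.

The multipliers are uniformly bounded. Indeed, the continuous function $x\mapsto\min_y\max_{i\ge1}\psi_i(x,y)$ is at most $-\eta$ on $X$ for some $\eta>0$. This gives $\eta\|\lambda(x)\|_1\le\max q-\min q$, with extrema over $X\times Y$. We enlarge $L$ so that $1+\|\lambda(x)\|_1\le L$ for all multipliers.

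**Lemma 2.2.** *For any selection of solutions and multipliers, and all $x,x'\in X$,*

$$Q(x')-Q(x)\le\langle\nabla_x\mathcal L(x,y(x),\lambda(x')),\,x'-x\rangle+\tfrac{L^2}{2}\|x'-x\|^2. \tag{2.1}$$

*Proof.* We have $Q(x')\le\mathcal L(x',y(x),\lambda(x'))$ by duality, and $Q(x)\ge\mathcal L(x,y(x),\lambda(x'))$ by feasibility of $y(x)$. Subtract, and use that $\nabla_x\mathcal L(\cdot,y(x),\lambda(x'))$ is $L^2$-Lipschitz. □

**Definition 2.3.** For $p\ge1$, the *$p$-variation* of a real function $g$ on an interval $J$ is

$$\operatorname{Var}_p(g;J)=\sup\Big\{\Big(\sum_k|g(t_k)-g(t_{k-1})|^p\Big)^{1/p}:\ t_0<t_1<\dots<t_N\text{ in }J\Big\}.$$

For continuous $v$ on $J$, let $V_p(v)$ be the infimum of $\operatorname{Var}_p(g;J)$ over all $g$ of which $v$ is a primitive, with $\inf\emptyset=\infty$. □

The $p$-variation is a seminorm, and it is nonincreasing in $p$. On a compact interval it is finite for every $(1/p)$-Hölder function. By the Jordan decomposition, $V_1(v)<\infty$ exactly when $v$ is a difference of Lipschitz convex functions.

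**Definition 2.4.** Let $0<\alpha\le1$. A function $v:X\to\mathbb R$ is *$\alpha$-weakly concave* if there are $\mu\ge0$ and a bounded map $g:X\to\mathbb R^n$ such that

$$v(x')\le v(x)+\langle g(x),x'-x\rangle+\mu\|x'-x\|^{1+\alpha}\qquad\forall\,x,x'\in X. \tag{2.2}$$

□

Up to sign, this is the property underlying the lower-$C^{1,\alpha}$ functions of [7]. It holds whenever $v$ has an $\alpha$-Hölder gradient. If $f_2$ is weakly convex on an open convex neighbourhood of $X$, then $-f_2$ is $1$-weakly concave on $X$ [19, Prop. 2.4].

# 3 A two-point inequality and problem reformulation

In (2.1), the multiplier at $x'$ is paired linearly with data evaluated at $x$. This feature alone characterizes recourse functions.

A map $T:X\times X\to\mathbb R^n$ is a *kernel of rank at most $r$* if $T(x,x')=A(x)\lambda(x')$ for bounded maps $A:X\to\mathbb R^{n\times r}$ and $\lambda:X\to\mathbb R^r$. No continuity is required.

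**Proposition 3.1.** *For $v:X\to\mathbb R$, the following are equivalent:*

*i) $v$ is a recourse function;*

*ii) some kernel $T$ of finite rank satisfies*

$$v(x')-v(x)\le\langle T(x,x'),x'-x\rangle\qquad\forall\,x,x'\in X; \tag{3.1}$$

*iii) there are $m$, a Lipschitz convex function $F$ on $\mathbb R^{n\times m}\times\mathbb R^m$, and a box $Y$ containing $(0,\mathbf 1)$, such that*

$$v(x)=\min\{F(Z,u):\ Z^\top x\le u,\ (Z,u)\in Y\}\qquad\forall\,x\in X. \tag{3.2}$$

*If $T$ has rank at most $r$, one can take $m=r+1$.*

*Proof.* [i) ⇒ ii)]. By Lemma 2.2, we may take

$$T(x,x')=\nabla_x\mathcal L(x,y(x),\lambda(x'))+\tfrac{L^2}2(x'-x).$$

This is linear in $(1,\lambda(x'),x')$, with bounded coefficients depending on $x$.

[ii) ⇒ iii)]. Write $T=A\lambda$. For a large constant $C$, replace $\lambda$ by $(\lambda+C\mathbf 1,C)$ and $A$ by $(A,-A\mathbf 1)$. This leaves $T$ unchanged and makes $\lambda\ge0$.

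By (3.1), $v$ is Lipschitz and thus bounded. Therefore

$$F(Z,u):=\sup_{x'\in X}\ \{v(x')+\langle\lambda(x'),u-Z^\top x'\rangle\}$$

is finite, convex and Lipschitz. If $Z^\top x\le u$, the choice $x'=x$ gives $F(Z,u)\ge v(x)$. On the other hand, (3.1) gives

$$F(A(x),A(x)^\top x)=\sup_{x'\in X}\{v(x')-\langle A(x)\lambda(x'),x'-x\rangle\}\le v(x).$$

Take any box containing $(0,\mathbf 1)$ and all the points $(A(x),A(x)^\top x)$.

[iii) ⇒ i)]. The data of (3.2) satisfy Definition 2.1, with Slater point $(0,\mathbf 1)$. □

Recourse functions thus obey a composition rule like Hartman's rule for DC functions [10].

**Corollary 3.2.** *Let $v_1,\dots,v_k$ be recourse functions on $X$, and let $\phi$ be a recourse function on a compact convex set containing the range of $v=(v_1,\dots,v_k)$. Then $\phi\circ v$ is a recourse function. In particular, recourse functions are closed under linear combinations, products, maxima and minima. They include the restrictions to $X$ of CwC functions defined on an open convex neighbourhood of $X$.*

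*Proof.* Let $T_j$ be a kernel for $v_j$. Exchanging $x$ and $x'$ in (3.1) shows that $T_j^-(x,x'):=-T_j(x',x)$ is a kernel for $-v_j$. Expanding in coordinates shows that it has finite rank.

Let $U_j(x,x')$ be the $j$-th coordinate of a kernel for $\phi$, evaluated at $(v(x),v(x'))$. Choose a constant $C$ with $U_j+C\ge0$ for all $j$. Then

$$\phi(v(x'))-\phi(v(x))\le\sum_jU_j\,[v_j(x')-v_j(x)]\le\Big\langle\sum_j\big[(U_j+C)T_j+CT_j^-\big],\,x'-x\Big\rangle,$$

and the last kernel has finite rank.

A convex function with a bounded subgradient selection $g$ has the kernel $g(x')$. A $1$-weakly concave function has the kernel $g(x)+\mu(x'-x)$. The remaining assertions follow by composition. □

# 4 Regularity along segments

We now bound the oscillation of the Lagrangian gradient. The bound holds for arbitrary selections of solutions and multipliers, which will matter in Section 6.

**Theorem 4.1.** *Let $Q$ be a recourse function with $m$ constraints and constant $L$. Let $x_t=x_0+te$, $0\le t\le h$, be a segment in $X$ with $\|e\|=1$ and $h\le1$. Choose any solutions $y_t$ and multipliers $\lambda_t$ at $x_t$, and set*

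$$\gamma(t)=\langle\nabla_x\mathcal L(x_t,y_t,\lambda_t),e\rangle .$$

*Then $Q(x_t)=Q(x_0)+\int_0^t\gamma$. Moreover, for every $p>2m+1$, $\operatorname{Var}_p(\gamma;[0,h])$ is bounded by a constant depending only on $m$, $p$ and $L$.*

The integral formula is a version of the envelope theorem in [17]. We include its short proof under our assumptions.

*Proof.* Define

$$v(t)=Q(x_t)-\tfrac{L^2}2t^2,\qquad B(s,t)=\langle\nabla_x\mathcal L(x_s,y_s,\lambda_t),e\rangle-L^2s,$$

and $g(t)=B(t,t)=\gamma(t)-L^2t$. It suffices to prove both assertions for $v$ and $g$.

Inequality (2.1) becomes $v(t)-v(s)\le(t-s)B(s,t)$. With $\sigma(s,t)=(v(t)-v(s))/(t-s)$, this reads

$$B(t,s)\le\sigma(s,t)\le B(s,t)\qquad\text{for }s<t. \tag{4.1}$$

In addition, $|B|\le2L^2$ and

$$|B(w,s)-B(w,t)|\le L\|\lambda_s-\lambda_t\|_1\qquad\forall\,w,s,t. \tag{4.2}$$

*The integral formula.* A subset of $\mathbb R$ has only countably many points that are isolated on one side. Apply this to the sets $\{t:\lambda_t\in U\}$, with $U$ in a countable base of $\mathbb R^m$. It follows that all but countably many $t$ can be approached from each side by points $t_k$ with $\lambda_{t_k}\to\lambda_t$.

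Suppose $v$ is differentiable at such a $t$. By (4.1) and (4.2), the approach from the right gives $v'(t)\le g(t)$, and the approach from the left gives $v'(t)\ge g(t)$. Since $v$ is Lipschitz, it is a primitive of $g$.

*Intervals with close labels.* Attach to each interval $[s,t]$ the label

$$\big(\lambda_s,\ \lambda_t,\ g(s)+g(t)+\sigma(s,t)\big)\in[0,L]^{2m}\times[-6L^2,6L^2].$$

Let $s_1<t_1<s_2<t_2$ and $\eta>0$. Suppose that

$$L\|\lambda_{s_1}-\lambda_{s_2}\|_1\le\eta,\qquad L\|\lambda_{t_1}-\lambda_{t_2}\|_1\le\eta,$$

and that the last entries of the labels of $[s_1,t_1]$ and $[s_2,t_2]$ differ by at most $\eta$. We claim that

$$|g(t_1)-g(s_1)|\le15\eta. \tag{4.3}$$

Write $\sigma_1=\sigma(s_1,t_1)$, $\sigma_2=\sigma(t_1,s_2)$ and $\sigma_3=\sigma(s_2,t_2)$. By (4.1) and (4.2),

$$\begin{aligned}
&\sigma_2\le B(t_1,s_2)\le B(t_1,s_1)+\eta\le\sigma_1+\eta,\\
&\sigma_3\le B(s_2,t_2)\le B(s_2,t_1)+\eta\le\sigma_2+\eta,\\
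&g(s_2)-\eta\le\sigma(s_1,s_2)\le g(s_1)+\eta,\\
&g(t_2)-\eta\le\sigma(t_1,t_2)\le g(t_1)+\eta.
\end{aligned} \tag{4.4}$$

Hence each of the numbers $\sigma_1-\sigma_3$, $g(s_1)-g(s_2)$ and $g(t_1)-g(t_2)$ is at least $-2\eta$. Their sum is at most $\eta$, so each is at most $5\eta$.

The first two lines of (4.4) now place $\sigma_1,\sigma_2,\sigma_3$ in $[\sigma_1-6\eta,\sigma_1+2\eta]$. The slopes $\sigma(s_1,s_2)$ and $\sigma(t_1,t_2)$ are convex combinations of these three, so they differ by at most $8\eta$. The last two lines place both $g(s_1)-\sigma(s_1,s_2)$ and $g(t_1)-\sigma(t_1,t_2)$ in $[-\eta,6\eta]$. This proves (4.3).

*Counting.* Fix a partition and $0<\varepsilon\le4L^2$, and put $\eta=\varepsilon/16$. Divide the label space into at most $C\varepsilon^{-(2m+1)}$ cells, with $C=C(m,L)$, so that labels in one cell are close in the above sense.

List the partition intervals whose increment of $g$ has absolute value at least $\varepsilon$, and keep every second one. The retained intervals are disjoint, so by (4.3) their labels lie in different cells. The list therefore has at most $2C\varepsilon^{-(2m+1)}$ members.

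All increments are at most $4L^2$ in absolute value. Grouping them by dyadic size gives

$$\sum_k|g(t_k)-g(t_{k-1})|^p\le C'\sum_{j\ge0}2^{j(2m+1-p)}<\infty,$$

with $C'=C'(m,p,L)$. □

# 5 Characterization of recourse functions

## 5.1 The main ingredient: a kernel of finite rank

To prove a converse of Theorem 4.1, we need a kernel that dominates the remainder $|t-s|^{1+\alpha}$. The natural candidate is $\operatorname{sign}(t-s)|t-s|^\alpha$, but it has infinite rank.

We construct a substitute from a sine series. Widely separated frequencies share the same coordinates, as in Assouad's embedding theorem [2]. Their interactions are then cancelled by functions of $s$ alone and of $t$ alone, following Bony's paraproduct decomposition [5]. A related geometric phenomenon is the existence of vertical curves of anomalous dimension in the Heisenberg group [1].

**Lemma 5.1.** *Let $0<\gamma<\alpha<1$, let $\theta=\min\{\gamma,\alpha-\gamma,1-\alpha\}$, and let $J$ be a compact interval. There are an integer $r=O((\theta^{-1}\log\theta^{-1})^3)$, a bounded map $a:J\to\mathbb R^r$ and a $\gamma$-Hölder map $b:J\to\mathbb R^r$ such that $K(s,t)=\langle a(s),b(t)\rangle$ satisfies*

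$$K(s,s)=0,\qquad\operatorname{sign}(t-s)\,K(s,t)\ge|t-s|^\alpha\qquad\forall\,s,t\in J. \tag{5.1}$$

*Proof.* Set $\ell=(2/\theta)\log(320/\theta)$ and $R=e^\ell$. Since $2\log z\le z$, we have

$$R^{-\theta}\le1/(320\ell). \tag{5.2}$$

For $\omega\in[1,R]$, write $\nu_k=\omega R^k$ and define

$$H_\omega(h)=\sum_{k\in\mathbb Z}\nu_k^{-\alpha}\sin(\nu_kh).$$

We will use the estimate

$$\sum_{k\in\mathbb Z}\nu_k^{-\alpha}\min\{1,\nu_k|h|\}\le4|h|^\alpha. \tag{5.3}$$

To obtain it, split the sum at $\nu_k|h|=1$. Each part is a geometric series with largest term at most $|h|^\alpha$ and ratio at most $1/2$.

Lemma A.1 in the Appendix provides $N=O(\ell^3)$ numbers $\omega_1,\dots,\omega_N\in[1,R]$ such that

$$\frac1N\sum_{l=1}^NH_{\omega_l}(h)\ge\frac{h^\alpha}{4\ell}\qquad\forall\,h>0. \tag{5.4}$$

We next approximate each $H_\omega(t-s)$ by a kernel of small rank. For $k\ge0$, define the complex functions

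$$\xi_k(s)=\nu_k^{\gamma-\alpha}e^{-\mathrm i\nu_ks},\qquad\zeta_k(t)=\nu_k^{-\gamma}e^{\mathrm i\nu_kt}.$$

The following series converge absolutely and uniformly:

$$\xi=\sum_k\xi_k,\qquad\zeta=\sum_k\zeta_k,\qquad P=\sum_{j<k}\xi_j\zeta_k,\qquad\tilde P=\sum_{j\ge k}\xi_j\zeta_k.$$

Let $K_\omega(s,t)=\operatorname{Im}[\xi(s)\zeta(t)-P(t)-\tilde P(s)]$. Rearranging gives

$$K_\omega(s,t)=\operatorname{Im}\Big[\sum_{j<k}(\xi_j(s)-\xi_j(t))\zeta_k(t)+\sum_{j\ge k}\xi_j(s)(\zeta_k(t)-\zeta_k(s))\Big].$$

In particular, $K_\omega(s,s)=0$.

Put $h=t-s$. The terms with $j=k$ contribute $\sum_{k\ge0}\nu_k^{-\alpha}\sin(\nu_kh)$. The other terms have absolute value at most

$$2\nu_j^{-\alpha}\min\{1,\nu_j|h|\}\,R^{-\gamma(k-j)}\quad(j<k),\qquad 2\nu_k^{-\alpha}\min\{1,\nu_k|h|\}\,R^{-(\alpha-\gamma)(j-k)}\quad(j>k).$$

By (5.3) and (5.2), these bounds sum to at most $32R^{-\theta}|h|^\alpha\le|h|^\alpha/(10\ell)$. Since $\nu_{-1}\le1$, the terms of $H_\omega(h)$ with $k<0$ have total absolute value at most $|h|\sum_{k<0}\nu_k^{1-\alpha}\le2|h|$. Consequently,

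$$\operatorname{sign}(h)\,[K_\omega(s,t)+2h]\ge H_\omega(|h|)-\frac{|h|^\alpha}{10\ell}.$$

Together with (5.4), this shows that (5.1) holds for

$$K(s,t):=10\ell\Big[2(t-s)+\frac1N\sum_{l=1}^NK_{\omega_l}(s,t)\Big].$$

Each $\operatorname{Im}[\xi(s)\zeta(t)]$ is a sum of two real products. Everything else in $K$ is a function of $s$ plus a function of $t$. Thus $K=\langle a(s),b(t)\rangle$ with $r=2N+2$ and bounded factors.

Finally, $\zeta$ and $P=\sum_k(\sum_{j<k}\xi_j)\zeta_k$ are series whose $k$-th terms are $O(\nu_k^{-\gamma})$, with derivatives $O(\nu_k^{1-\gamma})$. Splitting at $\nu_k|h|=1$ shows that they are $\gamma$-Hölder. Hence so is $b$. □

## 5.2 Scalar parameters

**Theorem 5.2** (Characterization)**.** *Let $X$ be a compact interval. A function $v:X\to\mathbb R$ is a recourse function if and only if it is the primitive of a function of finite $p$-variation for some $p<\infty$. More precisely:*

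*i) if $v$ is a recourse function with $m$ constraints, then $V_p(v)<\infty$ for all $p>2m+1$;*

*ii) if $p\ge2$ and $V_p(v)<\infty$, then $v$ has a representation (3.2) with $m=O((p\log p)^3)$.*

*Proof.* Item i) follows from Theorem 4.1, applied to finitely many subintervals of length at most one.

For ii), let $v$ be a primitive of $g$, with $\operatorname{Var}_p(g;X)<\infty$. Put $\alpha=1/p$ and

$$\tau(t)=\operatorname{Var}_p(g;X\cap(-\infty,t])^p.$$

The function $\tau$ is bounded and nondecreasing, and $|g(t)-g(s)|^p\le\tau(t)-\tau(s)$ for $s<t$. Hence $|g(w)-g(s)|\le|\tau(t)-\tau(s)|^\alpha$ whenever $w$ lies between $s$ and $t$. Integration gives

$$v(t)-v(s)\le g(s)(t-s)+|t-s|\,|\tau(t)-\tau(s)|^\alpha\qquad\forall\,s,t\in X.$$

Apply Lemma 5.1 with $\gamma=\alpha/2$, so that $\theta=1/(2p)$, on an interval containing the range of $\tau$. Monotonicity of $\tau$ and (5.1) yield

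$$v(t)-v(s)\le(t-s)\,\big[g(s)+K(\tau(s),\tau(t))\big].$$

This kernel has rank at most $r+1$, and Proposition 3.1 completes the proof. □

## 5.3 Vector parameters and differentiable costs

For $0<\beta\le1$, let $\mathcal V_\beta(X)$ denote the set of functions of the form

$$v(x)=\min_y\ \{F(y):\ W(x)y=h(x)\},\qquad x\in X, \tag{5.5}$$

subject to the following requirements:

- $F$ is convex on a finite-dimensional space and has a $\beta$-Hölder gradient;
- $W$ and $h$ are affine in $x$, and $W(x)$ has full row rank on $X$;
- there is a bounded selection $y(x)$ of solutions.

**Theorem 5.3.** *Let $X\subset\mathbb R^n$ be compact and convex.*

*i) Every function in $\mathcal V_\beta(X)$ is $\beta$-weakly concave.*

*ii) Every $\alpha$-weakly concave function on $X$ is a recourse function, and it belongs to $\mathcal V_\beta(X)$ for all $0<\beta<\alpha$.*

*Thus $\bigcup_\beta\mathcal V_\beta(X)$ consists exactly of the functions that are $\alpha$-weakly concave for some $\alpha>0$.*

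*Proof.* For i), let $W^+=W^\top(WW^\top)^{-1}$, which is smooth near $X$. The point

$$\hat y_x(x')=y(x)+W(x')^+[h(x')-W(x')y(x)]$$

is feasible at $x'$, and it equals $y(x)$ when $x'=x$. So $F\circ\hat y_x$ majorizes $v$ and agrees with it at $x$. Its gradient is bounded and $\beta$-Hölder on $X$, uniformly in $x$. This gives (2.2) with exponent $\beta$.

For ii), boundedness of $X$ allows us to decrease $\alpha$, so we may assume $\beta<\alpha<1$. Set

$$\kappa=1+1/\beta,\qquad\gamma=(1+\alpha)/\kappa.$$

Then $\kappa\ge2$, and $\gamma<\alpha$ because $\beta<\alpha$. Take $K$ from Lemma 5.1, with $X\subset J^n$, and define

$$T(x,x')=g(x)+(\mu+1)\sum_{i=1}^nK(x_i,x_i')\,e_i .$$

Since $\|d\|^{1+\alpha}\le\sum_i|d_i|^{1+\alpha}$, inequalities (2.2) and (5.1) give

$$v(x')-v(x)+\|x'-x\|^{1+\alpha}\le\langle T(x,x'),x'-x\rangle. \tag{5.6}$$

Here $T(x,x')=A(x)\lambda(x')$, where $A$ is bounded and $\lambda(x')=(1,b(x_1'),\dots,b(x_n'))$ is $\gamma$-Hölder. By Proposition 3.1, $v$ is a recourse function.

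We use the slack in (5.6) to obtain a differentiable cost. The construction is a dual form of the extension formulas for convex jets in [3]. In the space of pairs $y=(Z,u)$, put

$$y_x=(A(x),A(x)^\top x),\qquad w_x=(-x\lambda(x)^\top,\lambda(x)).$$

Then

$$\langle w_x,(Z,u)\rangle=\langle\lambda(x),u-Z^\top x\rangle,\qquad\langle w_{x'},y_x\rangle=-\langle T(x,x'),x'-x\rangle .$$

The map $x\mapsto w_x$ is $\gamma$-Hölder and $\gamma\kappa=1+\alpha$. Hence some $\rho>0$ satisfies $\rho\|w_{x'}-w_x\|^\kappa\le\|x'-x\|^{1+\alpha}$ on $X\times X$. Define

$$\Phi(w)=\sup_{x\in X}\ \{\langle y_x,w\rangle-v(x)+\rho\|w-w_x\|^\kappa\},\qquad F=\Phi^*.$$

The function $\Phi$ is finite and convex, with superlinear growth, so $F$ is finite and convex.

By (5.6), $\Phi(w_x)\le-v(x)$ for every $x\in X$. If $u=Z^\top x$, it follows that

$$F(Z,u)\ge\langle w_x,(Z,u)\rangle-\Phi(w_x)\ge v(x).$$

Also $\Phi(w)\ge\langle y_x,w\rangle-v(x)$ for all $w$, which gives $F(y_x)\le v(x)$. Therefore

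$$v(x)=\min\{F(Z,u):\ u-Z^\top x=0\}.$$

The constraints have full row rank, and the solutions $y_x$ are bounded.

It remains to check the smoothness of $F$. Since $\kappa\ge2$, the parallelogram law gives

$$\big\|\tfrac{w+w'}2\big\|^\kappa+\big\|\tfrac{w-w'}2\big\|^\kappa\le\tfrac12\big(\|w\|^\kappa+\|w'\|^\kappa\big).$$

Applying this to each term of the supremum, we obtain

$$\Phi\big(\tfrac{w+w'}2\big)\le\tfrac12[\Phi(w)+\Phi(w')]-\rho\big\|\tfrac{w-w'}2\big\|^\kappa .$$

Let $w\in\partial F(y)$ and $w'\in\partial F(y')$, so that $y\in\partial\Phi(w)$ and $y'\in\partial\Phi(w')$. The two subgradient inequalities, evaluated at $(w+w')/2$, yield

$$\langle y'-y,w'-w\rangle\ge4\rho\big\|\tfrac{w'-w}2\big\|^\kappa.$$

Hence $\|w'-w\|\le C\|y'-y\|^\beta$. Thus $\partial F$ is single-valued and $\beta$-Hölder. □

For $\beta=1$, item i) places (5.5) within the CwC setting. The situation changes for every $\beta<1$. Choose $\alpha\in(\beta,1)$. The series $\sum_{k\ge0}2^{-k\alpha}\cos(2^kt)$ is $\alpha$-Hölder and nowhere differentiable [9]. Its primitive therefore lies in $\mathcal V_\beta([0,1])$ and is not DC on any interval.

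## 5.4 Infinitely differentiable data

We now turn to the assumptions of [19, Ex. 1.1], where the data are smooth in both variables and $Y$ is a polytope.

**Theorem 5.4.** *Let $X=[-1,1]$. Among the programs (1.1b) satisfying Definition 2.1, with $Y$ a box and with data that are $C^\infty$ and convex in $y$ on all of $\mathbb R\times\mathbb R^{n_2}$, there are:*

*i) one with $m=1$ and $n_2=3$ whose value is not DC, and hence not CwC, on any neighbourhood of $0$;*

*ii) for each $p\ge2$, one with $m=O((p\log p)^3)$ and $V_p(Q)=\infty$.*

*Proof.* We start from a function $v\in C^1[0,1]$ with $\operatorname{Var}_p(v')=\infty$. For i), take $p=1$ and the function of Example 1.1. For ii), take $v'(t)=t^{1/p}\cos(\pi/t)$, with $v'(0)=0$. The points $1/k$ show that this derivative has infinite $p$-variation. It is $1/(2p)$-Hölder, so Theorem 5.2 ii) applies with exponent $2p$.

In both cases, exact penalization gives

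$$v(x)=\min_{y\in Y}\ \Big\{F(y)+\phi_0(x,y)+\rho\max_{1\le i\le m}[\phi_i(x,y)]_+\Big\}. \tag{5.7}$$

Here $Y$ is a box, $F$ is convex and globally Lipschitz, each $\phi_i$ is affine in $x$ and in $y$ separately, and $\rho$ bounds the $\ell_1$-norms of the multipliers.

Mollifying $F$ produces convex $C^\infty$ functions that converge uniformly to $F$. The corresponding values $\tilde v_j$ of (5.7) converge uniformly to $v$. We claim that $\sup_jV_p(\tilde v_j)=\infty$.

Suppose instead that this supremum is some $C<\infty$. By Minkowski's inequality, each quotient $(\tilde v_j(\cdot+h)-\tilde v_j)/h$ has $p$-variation at most $C$ on $[0,1-h]$. Such a bound passes to pointwise limits. Letting $j\to\infty$ and then $h\downarrow0$ gives $\operatorname{Var}_p(v')\le C$, a contradiction.

We now place rescaled copies of these approximations near the points $t_k=2^{-k}$, $k\ge1$. Take $C^\infty$ functions $\chi_k\ge0$ with disjoint compact supports in $(0,1)$, such that $\chi_k=1$ near $t_k$. Then choose, in this order:

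- $\epsilon_k>0$ with $\epsilon_k\|\chi_k\|_{C^k}\le2^{-k}$;
- a mollification $F_k$ whose value $v_k$ in (5.7) has $V_p(v_k)\ge k/\epsilon_k$;
- $h_k\in(0,1]$ such that $\chi_k=1$ on $[t_k,t_k+h_k]$ and $h_k\|F_k\|_{C^k(\{\|y\|\le k\})}\le1$.

Put $\phi_{i,k}(x,y)=h_k\phi_i((x-t_k)/h_k,y)$. Because $\phi_i$ is affine in $x$, these polynomials have coefficients bounded uniformly in $k$. With an additional scalar variable $z$, define

$$\begin{aligned}
q(x,y,z)&=z+\sum_k\epsilon_k\chi_k(x)\,[h_kF_k(y)+\phi_{0,k}(x,y)],\\
\psi_i(x,y,z)&=-z+\rho\sum_k\epsilon_k\chi_k(x)\,\phi_{i,k}(x,y),\qquad i=1,\dots,m.
\end{aligned}$$

On each compact set, any fixed derivative of the $k$-th term is $O(2^{-k})$. The data are therefore $C^\infty$, and they are convex in $(y,z)$. Minimize over $Y\times[0,\bar z]$, with $\bar z$ so large that $z=\bar z$ is always strictly feasible.

On $[t_k,t_k+h_k]$, the resulting value is

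$$Q(x)=\epsilon_kh_k\,v_k((x-t_k)/h_k).$$

Its restriction to this interval has $V_p\ge k$. Since the intervals accumulate at $0$, we get $V_p(Q)=\infty$ on every interval around $0$. This proves both items. □

Thus the objective of (1.1a) need not admit a CwC decomposition under the assumptions of [19, Ex. 1.1]. Item ii) also shows that the exponent in Theorem 4.1 must grow with $m$, even for $C^\infty$ data.

# 6 A deterministic method for the exact two-stage problem

We return to (1.1). Assume that $f_1,c_1,c_2$ are convex and $L$-Lipschitz on $\mathbb R^n$, and that each $Q_j$ is a recourse function with $m$ constraints and constant $L$.

At $x\in X$, an oracle solves the $S$ convex subproblems. It returns $f(x)$, $c(x)$ and

$$g_f(x)=s_{f_1}+\sum_j\pi_j\nabla_x\mathcal L_j(x,y_j,\lambda_j),\qquad g_c(x)=s_{c_1}-s_{c_2}.$$

The subgradients $s_{f_1},s_{c_1},s_{c_2}$ and the primal-dual solutions $(y_j,\lambda_j)$ are arbitrary. Both vectors have norm at most $M:=2L^2$.

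Let $D_\delta(x)$ be the convex hull of all possible outputs $g_f(z)$ with $z\in X$ and $\|z-x\|\le\delta$. If $c(x)\ge-M\delta$, include the corresponding outputs $g_c(z)$ in this hull. We call a feasible point $x$ *$(\delta,\varepsilon)$-critical* if

$$\operatorname{dist}\big(0,\ D_\delta(x)+N_X(x^+)\big)\le\varepsilon\quad\text{for some }x^+\in X\text{ with }\|x^+-x\|\le\delta. \tag{6.1}$$

This is an approximate Fritz John condition analogous to [19, Eq. (3.13)]. Like DC criticality, it is stated in terms of oracle outputs and can be weaker than its Clarke counterpart.

The method below follows the scheme of Zhang et al. [20], with the bisection of Kong and Lewis [13]; see [8] for a related treatment of constraints. The bound in [13] depends on a finite nonconvexity modulus, which requires DC restrictions to segments. Section 5 shows that recourse functions may lack this property. Some structure is nevertheless needed, since deterministic methods have no dimension-free guarantee on general Lipschitz functions [12]. The next lemma shows that finite $p$-variation suffices.

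**Lemma 6.1.** *Let $\varphi$ be a primitive of $\gamma$ on a compact interval, with $|\gamma|\le M$ and $\operatorname{Var}_p(\gamma)\le V$. Let $\sigma_0$ be the slope of $\varphi$ between the endpoints, and let $\eta>0$. Repeatedly test the midpoint $t$: stop if $\gamma(t)\ge\sigma_0-\eta$, and otherwise keep a half with the larger slope. This procedure stops after at most $1+4M/\eta+(2V/\eta)^p$ tests.*

*Proof.* The slopes $\sigma_k$ of the retained intervals are nondecreasing and lie in $[-M,M]$. So at most $4M/\eta$ unsuccessful tests have $\sigma_k-\sigma_{k-1}>\eta/2$.

At any other unsuccessful test, the discarded half has slope $2\sigma_{k-1}-\sigma_k\ge\sigma_0-\eta/2$. It therefore contains a point where $\gamma\ge\sigma_0-\eta/2$. It also has an endpoint where $\gamma<\sigma_0-\eta$. The discarded halves have disjoint interiors, so this occurs at most $(2V/\eta)^p$ times. □

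**Algorithm 1** Descent method with exact recourse

**Step 0 (Initialization)** Take a feasible $x=x^0$ and $\delta,\varepsilon\in(0,1]$. Set $\hat g=g_f(x)$.

**Step 1 (Trial point)** Set $x^+=P_X(x-\delta\hat g/M)$ and $d=x^+-x$.

**Step 2 (Stopping test)** If $\|d\|\le\varepsilon\delta/M$, return $x$.

**Step 3 (Descent test)**

(a) If $f(x^+)\le f(x)-\varepsilon\|d\|/4$ and $c(x^+)\le0$, make a *serious step*: set $x=x^+$ and $\hat g=g_f(x)$.

(b) Otherwise make a *null step*. Let $\varphi=f$ if the first inequality fails, and $\varphi=c$ if not. Apply Lemma 6.1 with $\eta=\varepsilon/4$ to $\varphi$ on $[x,x^+]$, parameterized by arc length. At the resulting point $z$, set $g=g_\varphi(z)$ and replace $\hat g$ by $\hat g+\frac{\varepsilon^2}{8M^2}(g-\hat g)$.

**Step 4 (Loop)** Return to Step 1.

**Theorem 6.2.** *Under the assumptions of this section, Algorithm 1 returns a $(\delta,\varepsilon)$-critical point after at most*

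$$C(m,L)\,\Big(1+\frac{f(x^0)-\min_Xf}{\delta}\Big)\,\varepsilon^{-(2m+8)}$$

*oracle calls. The constant does not depend on $n$, $n_2$ or $S$.*

*Proof.* The center $x$ stays feasible, and $\|d\|\le\delta$. The case $\varphi=c$ occurs only when $c(x^+)>0$, which implies $c(x)\ge-M\delta$. Hence $\hat g\in D_\delta(x)$ throughout. Since $-\hat g-Md/\delta\in N_X(x^+)$, the stopping test gives (6.1).

*Cost of a null step.* Take $p=2m+2$. Along a segment, the tangential components of subgradients of a convex function are monotone. Theorem 4.1 handles each $Q_j$. As $\operatorname{Var}_p$ is a seminorm and $\sum_j\pi_j=1$, Lemma 6.1 applies with $V=V(m,L)$. A null step therefore costs $O(\varepsilon^{-p})$ calls. For either choice of $\varphi$, the initial slope exceeds $-\varepsilon/4$, so

$$\langle g,d\rangle\ge-\varepsilon\|d\|/2.$$

*Number of null steps at one center.* Consider

$$\Psi(\hat g)=\max_{z\in X}\Big\{-\langle\hat g,z-x\rangle-\frac M{2\delta}\|z-x\|^2\Big\}.$$

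We have $0\le\Psi(\hat g)\le M\delta/2$ and $\nabla\Psi(\hat g)=-d$, and $\nabla\Psi$ is $(\delta/M)$-Lipschitz. When the stopping test fails, the projection inequality gives

$$\langle\hat g,d\rangle\le-\frac M\delta\|d\|^2\le-\varepsilon\|d\|.$$

Thus $\langle g-\hat g,d\rangle\ge\varepsilon^2\delta/(2M)$. With $t=\varepsilon^2/(8M^2)$, a null step decreases $\Psi$ by at least

$$\frac{t\varepsilon^2\delta}{2M}-2\delta Mt^2=\frac{\varepsilon^4\delta}{32M^3}.$$

There are therefore at most $16M^4/\varepsilon^4$ null steps at each center.

*Number of serious steps.* Each serious step decreases $f$ by at least $\varepsilon^2\delta/(4M)$. Multiplying the three bounds proves the result. □

# 7 Conclusion

For a scalar parameter, the recourse functions of Definition 2.1 are exactly the primitives of functions with finite $p$-variation for some $p$. For vector parameters, we have characterized them by a two-point inequality, and we have identified the values of the programs (5.5) with the Hölder weakly concave functions. The DC property can fail everywhere when the cost has a Hölder gradient, and it can fail near a point when all data are $C^\infty$. The variation bound that remains is sufficient for a deterministic complexity guarantee.

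Several questions are not settled here. The critical variation exponent for $m$ constraints lies between a multiple of $m^{1/3}/\log m$, for large $m$, and $2m+1$; its true order is unknown to us. For $n\ge2$ and nonsmooth costs, we have no description purely in terms of variation. We also do not characterize the subclass generated by jointly smooth data, and we do not claim that the bound in Theorem 6.2 is optimal.

# Appendix

## A Choice of the frequencies

We keep the notation of the proof of Lemma 5.1. We use Hoeffding's inequality [11]: the average of $N$ independent variables with values in $[-4,4]$ falls below its mean by at least $t$ with probability at most $\exp(-Nt^2/32)$.

**Lemma A.1.** *For every integer $N>6400\ell^3$, there are $\omega_1,\dots,\omega_N\in[1,R]$ satisfying (5.4).*

*Proof.* From (5.3) and a shift of the summation index,

$$|H_\omega(h)|\le4|h|^\alpha,\qquad|H_\omega(h)-H_\omega(h')|\le8|h-h'|^\alpha,\qquad H_\omega(Rh)=R^\alpha H_\omega(h). \tag{A.1}$$

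Draw $\log\omega_1,\dots,\log\omega_N$ independently and uniformly from $[0,\ell]$, and let $\bar H=N^{-1}\sum_lH_{\omega_l}$. For $h>0$,

$$\mathbb E\,\bar H(h)=\frac1\ell\int_0^\infty\nu^{-1-\alpha}\sin(\nu h)\,d\nu=\frac{Ih^\alpha}{\ell},\qquad I:=\int_0^\infty\nu^{-1-\alpha}\sin\nu\,d\nu .$$

Each period $[2k\pi,2(k+1)\pi]$ contributes positively to $I$. Keeping only the first one,

$$I\ge\int_0^\pi\big[\nu^{-1-\alpha}-(\nu+\pi)^{-1-\alpha}\big]\sin\nu\,d\nu\ge\frac12\int_0^1\frac{\sin\nu}\nu\,d\nu>0.4 .$$

By Hoeffding's inequality, for each fixed $h>0$,

$$\mathbb P\big[\bar H(h)<0.3\,h^\alpha/\ell\big]\le\exp\big(-N/(3200\ell^2)\big)<R^{-2}.$$

The grid $\{1+j/R:\ 0\le j\le\lceil R(R-1)\rceil\}$ has at most $R^2$ points. Some choice of the $\omega_l$ therefore satisfies $\bar H(h')\ge0.3\,(h')^\alpha/\ell$ at every grid point $h'$.

Given $h\in[1,R]$, take a grid point $h'\in[h,h+1/R]$. By (A.1) and (5.2),

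$$\bar H(h)\ge\frac{0.3\,h^\alpha}\ell-8R^{-\alpha}\ge\frac{0.3\,h^\alpha}\ell-\frac1{40\ell}\ge\frac{h^\alpha}{4\ell}.$$

The scaling identity in (A.1) extends this inequality to all $h>0$. □
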